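\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Smallest Minimax-Optimal Ensembles\\ of Partition-Based Models under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensembles of partition-based models withstand covariate shifts that defeat a single partition, and a recent analysis of Mondrian ensembles suggests that the ensemble must grow with the severity of the shift. We determine how large it has to be, in every dimension $d$ and over all data-independent partitioning schemes that are tuned by dilation. Severity is measured by the integrated transfer exponent $\gamma$. We show that four coupled random partitions attain the minimax rate for every $\gamma$. These partitions are dependent, their cells are not convex, and a cell is occasionally very large. We find the price of giving up each feature. Independent copies of one partition must number about $\gamma$. With convex cells, the smallest size is exactly $\min(\lfloor\gamma\rfloor,d)+1$. With uniformly bounded cells, it is of order $\sqrt{\min(\gamma,d)}$. Moreover, $12\sqrt d$ non-random partitions suffice at every severity, whereas no $\sqrt d$ non-random partitions are uniformly consistent. For non-random trees, the threshold is exactly $d+1$.
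\end{abstract}

\section{Introduction}

A regression model is often trained on one population and then applied to another. Under covariate shift, the two populations share a regression function, but the training features follow a source distribution $\nu$ and the test features follow a target distribution $\mu$. Transfer exponents \cite{KM,PMW,GK} grade such shifts by how little source mass may lie near a test point. When the integrated transfer exponent is $\gamma$, the minimax squared risk of $\beta$-H\"older regression has order $n^{-2\beta/(2\beta+\gamma)}$. Averaging the labels in a ball around the test point attains this rate \cite{PMW}.

Random forests \cite{Breiman} and random binning models \cite{RR} average over cells of partitions instead of balls. A cell boundary can cut the test point off from the only nearby training data, and an ensemble gives the point several chances to avoid this. Clemens-Sewall and O'Reilly \cite{CO} recently made the benefit precise. They bounded the variance of the partition-based kernel estimator by a new discrepancy. They then studied $M$ independent Mondrian partitions of $[0,1]$, with a uniform target and a source density proportional to $x^\alpha$ for an integer $\alpha>1$. Their discrepancy is infinite when $M\le\alpha$, and the estimator attains the rate $n^{-2\beta/(2\beta+\alpha)}$ when $M\ge\alpha+2$. From this they suggest that more severe shifts call for larger ensembles. The example leaves open whether this is a fact about covariate shift or a fact about Mondrian partitions.

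We answer this question by finding the smallest ensemble that attains the minimax rate over all shifts of severity $\gamma\geq 1$ in dimension $d$. The answer depends on which partitions are allowed (Theorem~\ref{tm:main}).

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Restriction on the ensemble & Smallest minimax-optimal size\\
\hline
None & at most $4$\\
Cell diameters have a finite $q$th moment, $q\ge2$ & of order $\sqrt{\min(\gamma,q,d)}$\\
Cell diameters are uniformly bounded & of order $\sqrt{\min(\gamma,d)}$\\
Cells are convex & exactly $\min(\lfloor\gamma\rfloor,d)+1$\\
Partitions are independent and identically distributed & between $\gamma$ and $\lfloor\gamma\rfloor+1$\\
\hline
\end{tabular}
\end{center}

Thus the growth suggested in \cite{CO} holds for every scheme that draws independent copies of one partition. It stops at $d+1$ once the partitions may be coupled, and it disappears when the cells are also unrestricted.

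We also ask for a guarantee that holds for the partitions actually drawn, rather than on average over them. The threshold is then of order $\sqrt d$, whatever the severity, and below it the worst-case risk does not tend to zero (Theorem~\ref{tm:fixed}). For trees, whose partitions are nested across resolutions, the threshold is exactly $d+1$ (Theorem~\ref{tm:trees}).

The square root comes from a geometric fact. Suppose every small ball in $\R^d$ must lie inside one cell of one partition, and the cells are uniformly bounded. Lebesgue's covering theorem then forces $d+1$ partitions. The estimator needs less: every \emph{pair} of nearby points should share a cell in some partition. We show that order $\sqrt d$ partitions are necessary and sufficient for this weaker property.

\subsection{Notation}

We write $\|\cdot\|$ for the $\ell_\infty$ norm, $B(x,r)$ for its closed ball, and $Q$ for the cube $[-1,1]^d$. Distances and diameters refer to this norm. The point mass at $x$ is $\delta_x$. The relation $a\lesssim b$ hides a constant that may depend on the ensemble and on the fixed parameters $d,\beta,\gamma,A$ introduced below. The constant never depends on the sample size, the resolution, or the points and distributions under consideration.

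\subsection{Related Work on Covariate Shift and Partitions}

Kpotufe and Martinet \cite{KM} introduced the transfer exponent. Pathak, Ma and Wainwright \cite{PMW} replaced it by the growth rate of $\E_{X\sim\mu}[1/\nu(B(X,r))]$ as $r\to0$, which is the notion of severity we use. Galbraith and Kpotufe \cite{GK} showed that a dyadic tree is governed by a related exponent, which agrees with this one for doubling measures. We make no doubling assumption. Finer local rates are known for least squares and nearest-neighbor estimators \cite{SZ,Zam}.

The estimator we study is the forest kernel of Scornet \cite{Scornet}. Without shift, Mondrian and STIT partitions attain minimax rates \cite{MGS,OT}, and the role of cell shape is examined in \cite{BPS}. To our knowledge, \cite{CO} is the only earlier work on ensemble size under a transfer exponent. Our Lemma~\ref{lm:upper} is its pointwise risk bound, which we reprove because our ensembles need be neither independent nor convex.

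Several of our geometric ingredients are classical. The use of $d+1$ diagonally shifted grids comes from dimension theory \cite{Ostrand} and from nearest-neighbor search \cite{Chan}. Randomly shifted grids appear in \cite{Arora,RR}. Families of partitions in which close pairs share a cell are called pairwise partition covers in \cite{FL}, and topological lower bounds for the related tree covers are proved in \cite{CTX}. The pigeonhole step in Lemma~\ref{lm:lattice} is the usual load bound for intersecting families \cite{NW}. We are not aware of an earlier construction in $\R^d$ with $o(d)$ partitions.

\subsection{Background on Partitions and Dimension}\label{sc:background}

An \emph{ensemble} of size $M$ is a random tuple $\bP=(\mathcal P^{(1)},\dots,\mathcal P^{(M)})$ of partitions of $\R^d$. Its joint law is arbitrary, subject to the following standing hypothesis.

\begin{hypothesis}[Purely Random Ensemble]\label{as:ensemble}
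The cells are bounded Borel sets, and each bounded set meets finitely many of them. The ensemble is independent of the training data and the test point. It is defined on a complete probability space, and the event that $x$ and $y$ share a cell of $\mathcal P^{(m)}$ is jointly measurable in $x$, $y$ and the randomness.
\end{hypothesis}

Two points are \emph{linked}, written $x\sim y$, if they share a cell in at least one partition. Put
\[
Z_x=\{y: y\sim x\},\qquad \Delta_x=\sup_{y\in Z_x}\|x-y\|.
\]
Thus $Z_x$ is the union of the $M$ cells containing $x$, and $\Delta_x$ is within a factor of two of their largest diameter. For $\lambda\ge1$, the ensemble $\bP_\lambda$ is the image of $\bP$ under $x\mapsto x/\lambda$. For STIT and Mondrian partitions, $\lambda$ is the lifetime.

A partition is \emph{convex} if each cell has a convex closure and contains the interior of that closure. This includes the mosaics of \cite{CO}. Its \emph{tessellation} is the set of points interior to no cell, which is closed and Lebesgue-null. An ensemble is convex if all its partitions are.

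We use three standard topological facts; see \cite[Chapters III and IV]{HW} for the first and third.
\begin{itemize}
\item[(T1)] \emph{Lebesgue's covering theorem.} Suppose finitely many closed sets, or finitely many open sets, cover a $D$-dimensional cube, and no point lies in more than $D$ of them. Then one of the sets meets two opposite faces.
\item[(T2)] \emph{Brouwer's theorem, in degree form.} Let $B\subset\R^D$ be a closed ball with $a$ in its interior, and let $g:B\to\R^D$ be continuous. If the segment from $x$ to $g(x)$ misses $a$ for every $x\in\partial B$, then $a\in g(B)$.
\item[(T3)] \emph{Topological dimension.} We have $\dim Q=d$, and $\dim S=-1$ only for $S=\varnothing$. A space with a base of clopen sets has dimension at most $0$. For subsets of $\R^d$, we have $\dim(S\cup S')\le\dim S+\dim S'+1$. A countable union of closed sets of dimension at most $k$ has dimension at most $k$.
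\end{itemize}

\subsection{Organization}

Section~\ref{sc:results} states the three theorems. Section~\ref{sc:risk} reduces minimax optimality to geometric conditions on the ensemble. Section~\ref{sc:constructions} builds small ensembles, and Section~\ref{sc:obstructions} gives the obstructions to smaller ones. The proofs of the theorems follow the conclusion.

\section{Optimal Ensemble Sizes}\label{sc:results}

Let $k(x,y)$ be the number of partitions in which $x$ and $y$ share a cell. The partition-based kernel estimator is
\[
\hat f_{\bP}(x)=\frac{\sum_{i=1}^n k(x,X_i)\,Y_i}{\sum_{i=1}^n k(x,X_i)},
\]
with $\hat f_{\bP}(x)=0$ when the denominator vanishes. Fix $\gamma>0$, $\beta\in(0,1]$ and $A\ge2$.

\begin{hypothesis}[Shift Severity]\label{as:shift}
The distributions $\nu$ and $\mu$ are supported in $Q$, and
\[
\E_{X\sim\mu}\left[\frac1{\nu(B(X,r))}\right]\le A\,r^{-\gamma}\qquad\text{for all } r\in(0,1].
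\]
\end{hypothesis}

\begin{hypothesis}[Regression Model]\label{as:model}
The pairs $(X_i,Y_i)$ are independent and identically distributed, with $X_i$ distributed as $\nu$, $\E[Y_i\mid X_i]=f^*(X_i)$ and $\operatorname{Var}(Y_i\mid X_i)\le1$. For all $x,y\in Q$, we have $|f^*(x)|\le1$ and $|f^*(x)-f^*(y)|\le\|x-y\|^\beta$.
\end{hypothesis}

\begin{definition}
Let $\Risk_n(\bP)$ be the supremum of $\E[(\hat f_{\bP}(X)-f^*(X))^2]$ over all problems satisfying Hypotheses~\ref{as:shift} and~\ref{as:model}. The expectation is over the data, the ensemble and an independent test point $X$ with law $\mu$. The ensemble is \emph{$\gamma$-optimal} if there are resolutions $\lambda_n\ge1$ such that
\[
\Risk_n(\bP_{\lambda_n})\lesssim n^{-\frac{2\beta}{2\beta+\gamma}}.
\]
\end{definition}

\begin{remark}
No estimator has a faster rate, for any $d$ and $\gamma$; compare \cite[Theorem 2]{PMW}. Take $\mu=\delta_0$, a source with $\nu(B(0,r))=r^\gamma$ for $r\le1$, standard normal noise, and $h=n^{-1/(2\beta+\gamma)}$. The regression functions $0$ and $(h^\beta-\|x\|^\beta)_+$ differ by $h^\beta$ at the origin, and their samples have Kullback--Leibler divergence at most $1/2$. Le Cam's two-point bound \cite[Chapter 2]{Tsybakov} gives the claim.
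\end{remark}

For $\gamma<1$, a single randomly shifted grid is $\gamma$-optimal, by Proposition~\ref{pr:sufficient} and Lemma~\ref{lm:grids} below. Our main theorem treats all other severities.

\begin{theorem}\label{tm:main}
Let $d\ge1$, $\beta\in(0,1]$ and $\gamma\ge1$.
\begin{enumerate}
\item[(a)] There is a $\gamma$-optimal ensemble of size $4$. It depends on $d$, but not on $\gamma$ or $\beta$.
\item[(b)] Let $q\in[2,\infty]$. Consider the ensembles with $\sup_x\E[\Delta_x^q]<\infty$, or with $\Delta_x$ bounded by a constant if $q=\infty$. The smallest size $M$ of a $\gamma$-optimal ensemble of this kind satisfies
\[
\sqrt{\tfrac12\min(\gamma,q,d)}\;\le\; M\;\le\;23\sqrt{\min(\gamma,q,d)}.
\]
\item[(c)] The smallest size of a $\gamma$-optimal convex ensemble is exactly $\min(\lfloor\gamma\rfloor,d)+1$.
\item[(d)] The smallest size of a $\gamma$-optimal ensemble of independent and identically distributed partitions lies between $\gamma$ and $\lfloor\gamma\rfloor+1$.
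\end{enumerate}
\end{theorem}

The lower bound in part (c) needs no assumption of independence, stationarity or finite moments. The next theorem concerns non-random ensembles. Its first part applies to each realization of a random ensemble, and it allows the partitions to be redesigned for every $n$.

\begin{theorem}\label{tm:fixed}
Let $d\ge1$, $\beta\in(0,1]$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] Let $\bP$ be a non-random ensemble of size $M$. If $M\le\sqrt d$, or if $\bP$ is convex and $M\le d$, then $\Risk_n(\bP)\ge 1/(16M^2)$ for every $n$.
\item[(b)] There is a non-random ensemble of size at most $12\sqrt d$, and a non-random convex ensemble of size $d+1$, each satisfying
\begin{equation}\label{ln:sandwich}
B\left(x,\tfrac1{128d}\right)\subseteq Z_x\subseteq B(x,1)\qquad\text{for all }x\in\R^d.
\end{equation}
Both are $\gamma$-optimal for all $\gamma$ and $\beta$.
\end{enumerate}
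\end{theorem}

\begin{remark}
The discrepancy of \cite{CO} is $\E[1/\nu(Z_X)]$. By \eqref{ln:sandwich}, its value for $\bP_\lambda$ lies between the ball-based discrepancies of \cite{PMW} at radii $1/\lambda$ and $1/(128d\lambda)$, for every source-target pair. The convex ensemble in part (b) consists of unit grids. Translating them by a common uniform vector in $[0,1)^d$ makes them stationary and identically distributed, so that they meet every assumption on partitions in \cite{CO} except independence. In the one-dimensional example of that paper, two such partitions suffice for every $\alpha$.
\end{remark}

A \emph{tree} is a sequence of finite Borel partitions of $Q$, each refining the previous one, whose largest cell diameter tends to zero. The partitions are its \emph{levels}, and their cells are its \emph{nodes}. Given $M$ trees, a \emph{forest estimator} is any estimator whose value at $x$ is a convex combination of $0$ and the label means of nodes that contain $x$ and at least one training point. The coefficients may depend on all the data. This covers every pruning rule, together with either kernel or ordinary forest averaging.

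\begin{theorem}\label{tm:trees}
Let $d\ge1$ and $\beta\in(0,1]$.
\begin{enumerate}
\item[(a)] For any $M\le d$ non-random trees there is a $c>0$ such that, for all $\gamma>0$ and all large $n$, every forest estimator has worst-case risk at least $c$ under Hypotheses~\ref{as:shift} and~\ref{as:model}.
\item[(b)] There are $d+1$ non-random axis-aligned trees and a forest estimator $\hat f$ such that, under Hypothesis~\ref{as:model}, for every source $\nu$ on $Q$ and every $x\in Q$,
\[
\E[(\hat f(x)-f^*(x))^2]\le c_d\inf_{r>0}\left\{r^{2\beta}+\frac1{n\,\nu(B(x,r))}\right\}.
\]
Here $c_d$ depends only on $d$. Under Hypothesis~\ref{as:shift} the risk is therefore at most $c_d(1+A)\,n^{-2\beta/(2\beta+\gamma)}$, although $\hat f$ does not depend on $\gamma$.
\end{enumerate}
\end{theorem}

\section{Risk Bounds for General Ensembles}\label{sc:risk}

\subsection{A Sufficient Condition}

\begin{lemma}\label{lm:upper}
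Adopt Hypothesis~\ref{as:model}. Fix $x\in Q$, and let $N$ be the number of training points in $Z_x$. Then
\[
\E\left[(\hat f_{\bP}(x)-f^*(x))^2\,\middle|\,\bP,X_1,\dots,X_n\right]\le\Delta_x^{2\beta}+\frac{2M}{N+1},
\qquad
\E\left[\frac1{N+1}\,\middle|\,\bP\right]\le\frac1{n\,\nu(Z_x)}.
\]
\end{lemma}

\begin{proof}
If $N=0$, the squared error is at most $1$. Otherwise $\hat f_{\bP}(x)=\sum_iw_iY_i$, where the weights sum to one, lie in $[0,M/N]$, and vanish unless $X_i\in Z_x$. The conditional bias is at most $\Delta_x^\beta$ in absolute value. The conditional variance is at most $\sum_iw_i^2\le M/N\le 2M/(N+1)$. For the second claim, integrate $\E[t^N\mid\bP]\le e^{-n\nu(Z_x)(1-t)}$ over $t\in[0,1]$.
\end{proof}

The proof also works for independent features with different laws whose average is $\nu$. Our upper bounds therefore cover training sets that mix source and target data.

\begin{proposition}\label{pr:sufficient}
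Suppose that $\sup_x\E[\Delta_x^{2\beta}]<\infty$ and that, for some $\kappa>\gamma$,
\begin{equation}\label{ln:covering}
\Prob[B(x,s)\not\subseteq Z_x]\lesssim s^\kappa\qquad\text{for all }x\in\R^d\text{ and }s\in(0,1].
\end{equation}
Then $\bP$ is $\gamma$-optimal.
\end{proposition}

\begin{proof}
In $\bP_\lambda$, the points linked to $x$ form the set $Z_{\lambda x}/\lambda$. Let $J$ be the least integer $j\ge0$ with $B(\lambda x,2^{-j})\subseteq Z_{\lambda x}$. By \eqref{ln:covering}, $J$ is almost surely finite and $\Prob[J=j]\lesssim2^{-j\kappa}$, uniformly in $x$. Hence
\[
\E\left[\frac1{\nu(Z_{\lambda X}/\lambda)}\right]\lesssim\sum_{j\ge0}2^{-j\kappa}\,\E\left[\frac1{\nu(B(X,2^{-j}/\lambda))}\right]\le A\lambda^\gamma\sum_{j\ge0}2^{-j(\kappa-\gamma)}.
\]
Lemma~\ref{lm:upper} gives $\Risk_n(\bP_\lambda)\lesssim\lambda^{-2\beta}+\lambda^\gamma/n$. Take $\lambda=n^{1/(2\beta+\gamma)}$.
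\end{proof}

\subsection{A Necessary Condition}

Call $(x,y,\nu_0)$ a \emph{test triple} if $0<\|x-y\|\le1$ and $\nu_0$ is a measure of mass at most one on $B(x,\|x-y\|)$ such that
\[
\nu_0(B(x,r))\ge r^\gamma\qquad\text{for }0<r<\|x-y\|.
\]
The simplest choice is $\nu_0=\|x-y\|^\gamma\delta_x$.

\begin{lemma}\label{lm:lower}
Let $\bP$ be any ensemble of size $M$.
\begin{enumerate}
\item[(i)] For all $x,y\in Q$, we have $\Risk_n(\bP)\ge\Prob[x\sim y]\,\|x-y\|^{2\beta}/(16M^2)$.
\item[(ii)] For every test triple with $x$, $y$ and the support of $\nu_0$ in $Q$,
\[
\Risk_n(\bP)\ge\E\left[\frac{\mathbf 1_{x\not\sim y}}{1+n\,\nu_0(Z_x)}\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts take $\mu=\delta_x$.

For (i), assume $x\ne y$. Take $\nu=(\delta_x+\delta_y)/2$, $f^*(z)=\|z-x\|^\beta/2$ and noiseless labels. Hypothesis~\ref{as:shift} holds because $A\ge2$. If $x\sim y$ and $N_y$ training points equal $y$, then $\hat f_{\bP}(x)\ge N_yf^*(y)/(Mn)$. Since $f^*(x)=0$ and $\E[(N_y/n)^2]\ge1/4$, the claim follows.

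For (ii), obtain $\nu$ from $\nu_0$ by placing the missing mass at $y$. Then $\nu(B(x,r))\ge r^\gamma$ for all $r\le1$. Take $f^*=1$ and standard normal noise. Condition on the ensemble and the features, and let $N$ count the training points in $Z_x$. If $N=0$, the squared error is $1$. Otherwise its mean is $\sum_iw_i^2\ge1/N$, because $N$ nonzero weights sum to one. By Jensen's inequality, the risk given $\bP$ is at least $1/(1+n\nu(Z_x))$. Finally, $\nu(Z_x)=\nu_0(Z_x)$ when $x\not\sim y$.
\end{proof}

\begin{proposition}\label{pr:necessary}
If $\bP$ is $\gamma$-optimal, then uniformly over all test triples in $\R^d$,
\begin{equation}\label{ln:necessary}
\E\left[\frac{\mathbf 1_{x\not\sim y}}{\nu_0(Z_x)}\right]\lesssim1,
\end{equation}
with the convention $0/0=0$. In particular,
\begin{equation}\label{ln:pairs}
\Prob[x\not\sim y]\lesssim\|x-y\|^\gamma\qquad\text{whenever }\|x-y\|\le1.
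\end{equation}
\end{proposition}

\begin{proof}
Put $a_n=n^{-2\beta/(2\beta+\gamma)}$, and suppose $\Risk_n(\bP_{\lambda_n})\lesssim a_n$. Only finitely many cells meet $Q$, so some two distinct rational points of $Q$ are always linked. Hence some fixed pair $x_0\ne y_0$ in $Q$ is linked with positive probability. Lemma~\ref{lm:lower}(i), applied to $\bP_{\lambda_n}$ and the points $x_0/\lambda_n$ and $y_0/\lambda_n$, gives $\lambda_n^{-2\beta}\lesssim a_n$. Therefore $\lambda_n\to\infty$ and $n\lambda_n^{-\gamma}\lesssim1/a_n$.

Now fix a test triple. Dilate it by $1/\lambda_n$ and multiply its measure by $\lambda_n^{-\gamma}$. The result is again a test triple, and it lies in $Q$ for large $n$. Lemma~\ref{lm:lower}(ii) then gives
\[
a_n\gtrsim\E\left[\frac{\mathbf 1_{x\not\sim y}}{1+n\lambda_n^{-\gamma}\nu_0(Z_x)}\right]\gtrsim a_n\,\E\left[\frac{\mathbf 1_{x\not\sim y}}{a_n+\nu_0(Z_x)}\right],
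\]
with constants that do not depend on the triple. Divide by $a_n$ and let $n\to\infty$. Monotone convergence proves \eqref{ln:necessary}, and the choice $\nu_0=\|x-y\|^\gamma\delta_x$ proves \eqref{ln:pairs}.
\end{proof}

\section{Small Ensembles Built from Shifted Grids}\label{sc:constructions}

\subsection{Margins of Shifted Grids}

The \emph{margin} of $x$ in a partition is the distance from $x$ to the complement of its cell. Any point closer to $x$ than the margin shares that cell. The margin is a $1$-Lipschitz function of $x$: this is clear within a cell, and two points in different cells both have margin at most their distance.

Given $L\ge K$ partitions, the \emph{$K$th margin} $\rho(x)$ is the $K$th smallest of the $L$ margins of $x$. It is also $1$-Lipschitz, and fewer than $K$ of the margins are smaller than $\rho(x)$. The \emph{grid} of side $h$ and shift $u$ has cells $u+h(z+[0,1)^d)$ for $z\in\Z^d$.

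\begin{lemma}\label{lm:grids}
Let $\rho$ be the $K$th margin of $L\ge K$ grids.
\begin{enumerate}
\item[(i)] If the grids have side $h$ and independent uniform shifts in $[0,h)^d$, then $\Prob[\rho(x)\le s]\le2^L(2ds/h)^K$ for all $x$ and $s>0$.
\item[(ii)] If the grids have side $1$ and shifts $(l/L,\dots,l/L)$ for $0\le l<L$, and if $K=d+1$, then $\rho(x)\ge1/(2L)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The margin of $x$ in a grid is $\min_j\dist(x_j-u_j,h\Z)$. In (i), each margin is at most $s$ with probability at most $2ds/h$. Take a union bound over sets of $K$ grids. In (ii), each coordinate of $x$ is closer than $1/(2L)$ to the cuts of at most one grid. So at most $d$ margins are smaller than $1/(2L)$.
\end{proof}

We call the grids in (ii) \emph{diagonal}. When $L=K$, the $K$th margin is the largest one, so an ensemble of $K$ grids links $x$ to every point closer than $\rho(x)$.

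\subsection{The Square-Root Construction}

The next lemma obtains nearly the same guarantee from $O(\sqrt K)$ partitions. We arrange $O(K)$ base partitions in $O(\sqrt K)$ groups. Each point selects a group in which most of its margins are large, and it follows that group in half of the new partitions. In the other half, it follows once each group that a nearby point might have selected.

\begin{lemma}\label{lm:sqrt}
Let $H$ be a power of two, and let $K\le H(H+1)/2$. Let $\rho$ be the $K$th margin of any $2H^2$ base partitions. There is an ensemble of size $4H$, each of whose cells lies in a base cell, such that
\[
\|x-y\|<\rho(x)/4\quad\Longrightarrow\quad x\sim y.
\]
\end{lemma}

\begin{proof}
Index the new partitions by the $4H$ elements $m$ of a vector space over $\mathbb F_2$. Choose distinct nonzero linear functionals $\ell_1,\dots,\ell_H$ on this space, and put $O_i=\{m:\ell_i(m)=1\}$. Any two of the functionals are linearly independent, so
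\[
|O_i|=2H,\qquad |O_i\setminus O_j|=H\quad\text{for }i\ne j.
\]
Name the base partitions $\mathcal G_{i,m}$, for $1\le i\le H$ and $m\in O_i$. Let $\sigma_{i,m}(x)$ be the margin of $x$ in $\mathcal G_{i,m}$.

The \emph{leader} $j(x)$ is the least $i$ such that
\[
\#\{m\in O_i:\sigma_{i,m}(x)<\rho(x)\}\le H-i.
\]
It exists, because otherwise at least $\sum_{i=1}^H(H-i+1)\ge K$ margins would be smaller than $\rho(x)$. Call $i$ \emph{eligible} at $x$ if
\[
\#\{m\in O_i:\sigma_{i,m}(x)<\rho(x)/2\}\le H-i.
\]
Go through the eligible $i\ne j(x)$ in increasing order. For each, let $m_i(x)$ be the first element of $O_i\setminus O_{j(x)}$, in a fixed order, that has not yet been chosen and satisfies $\sigma_{i,m}(x)\ge\rho(x)/2$. This is possible because at least $H-(H-i)=i$ elements satisfy the margin condition, and at most $i-1$ have been chosen.

Now assign to $x$ a base partition for each index $m$:
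\[
\mathcal A_m(x)=
\begin{cases}
\mathcal G_{j(x),m}&\text{if }m\in O_{j(x)},\\
\mathcal G_{i,m}&\text{if }m=m_i(x),\\
\text{one fixed base partition}&\text{otherwise.}
\end{cases}
\]
In the new partition $\mathcal P^{(m)}$, two points share a cell exactly when they are assigned the base partition with the same name and share a cell in it. All choices involve finitely many Borel conditions, so Hypothesis~\ref{as:ensemble} is inherited from the base partitions.

Suppose $\|x-y\|<\rho(x)/4$, and put $i=j(y)$. For all but at most $H-i$ elements $m\in O_i$, the Lipschitz property gives
\[
\sigma_{i,m}(x)\ge\sigma_{i,m}(y)-\|x-y\|\ge\rho(y)-\|x-y\|\ge\rho(x)-2\|x-y\|>\rho(x)/2.
\]
Thus $i$ is eligible at $x$. If $i\ne j(x)$, take $m=m_i(x)$. If $i=j(x)$, take any $m\in O_i$ with $\sigma_{i,m}(x)\ge\rho(x)/2$. In both cases $\mathcal A_m(x)=\mathcal A_m(y)=\mathcal G_{i,m}$ and $\sigma_{i,m}(x)>\|x-y\|$. So $x$ and $y$ share a cell of $\mathcal P^{(m)}$.
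\end{proof}

\subsection{Combining Scales}

A point that is close to many boundaries can instead move to a coarser scale. The next lemma arranges for nearby points to use almost the same scales, so that a fixed number of partitions can be reused for all of them.

\begin{lemma}\label{lm:scales}
Let $\mathbf B_0,\mathbf B_1,\dots$ be ensembles of size $M_0$, where the cells of $\mathbf B_t$ have diameter at most $2^t$. Let $\rho_0\le\rho_1\le\cdots$ be random nonnegative $1$-Lipschitz functions, and let $W,K\ge1$ be integers. Suppose that:
\begin{enumerate}
\item[(i)] if $\|x-y\|<\rho_t(x)$, then $x$ and $y$ are linked in one of $\mathbf B_t,\dots,\mathbf B_{t+W-1}$;
\item[(ii)] $\Prob[\rho_t(x)\le s]\lesssim(s2^{-t})^K$, uniformly in $x$, $s$ and $t$.
\end{enumerate}
Then there is an ensemble of size $(W+1)M_0$ that has $\sup_x\E[\Delta_x^q]<\infty$ for every $0<q<K$ and satisfies \eqref{ln:covering} for every $\kappa>0$.
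\end{lemma}

\begin{proof}
Let $\tau(x)$ be the least $t\ge0$ with $\rho_t(x)\ge1/(t+1)$. By (ii) and monotonicity, $\rho_t(0)\to\infty$ almost surely. By the Lipschitz property, $\tau$ is then bounded on bounded sets. Also $\Prob[\tau(x)>t]\lesssim2^{-Kt}$.

Index the new partitions by pairs $(a,m)$, where $a$ is a residue modulo $W+1$ and $1\le m\le M_0$. Given $x$, let $t$ be the element of $\{\tau(x),\dots,\tau(x)+W\}$ congruent to $a$. Label $x$ by $t$ together with its cell in the $m$th partition of $\mathbf B_t$. The cells of partition $(a,m)$ are the sets of points with equal labels. This ensemble satisfies Hypothesis~\ref{as:ensemble}. It has $\Delta_x\le2^{\tau(x)+W}$, which proves the moment bound.

Write $\tau=\tau(x)$, and suppose
\begin{equation}\label{ln:close}
\|x-y\|<\frac1{(\tau+1)(\tau+2)}.
\end{equation}
Then $\rho_{\tau+1}(y)\ge\rho_\tau(x)-\|x-y\|\ge1/(\tau+2)$, so $\tau(y)\le\tau+1$. If $u=\tau(y)\le\tau$, then likewise $\rho_{u+1}(x)\ge\rho_u(y)-\|x-y\|\ge1/(u+2)$, so $\tau\le u+1$. Hence $|\tau(x)-\tau(y)|\le1$.

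Put $t=\max(\tau(x),\tau(y))$. Both points use all of $\mathbf B_t,\dots,\mathbf B_{t+W-1}$, and $\rho_t(x)\ge1/(\tau+1)>\|x-y\|$. By (i), $x\sim y$. Since \eqref{ln:close} thus implies $x\sim y$,
\[
\Prob[B(x,s)\not\subseteq Z_x]\le\Prob[(\tau(x)+2)^2\ge1/s]\le s^\kappa\,\E[(\tau(x)+2)^{2\kappa}].
\]
The last expectation is bounded uniformly in $x$.
\end{proof}

\section{Topological Obstructions to Smaller Ensembles}\label{sc:obstructions}

All partitions in this section are non-random.

\subsection{Arbitrary Cells}

\begin{lemma}\label{lm:lattice}
Let $D=M^2$, and let $T\ge1$ be an integer. Suppose $M$ partitions of $\{0,\dots,T\}^D$ link every two points at distance $1$. Then some cell meets two opposite faces of $[0,T]^D$.
\end{lemma}

\begin{proof}
For $z\in[0,T]^D$, define a probability measure on the lattice by
\[
\pi_z(v)=\prod_{j=1}^D(1-|z_j-v_j|)_+.
\]
It is continuous in $z$, and any two points of its support are within distance $1$. For each cell $C$ of each partition, form the closed set $F_C=\{z:\pi_z(C)\ge1/M\}$.

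Fix $z$ and a point $v$ in the support of $\pi_z$. The $M$ cells containing $v$ cover that support, so one of them has mass at least $1/M$. Thus the sets $F_C$ cover the cube. Each partition has at most $M$ cells of mass at least $1/M$, so no point lies in more than $M^2=D$ of the sets. By (T1), some $F_C$ meets two opposite faces. When $z$ lies on a face, so does the support of $\pi_z$. Hence $C$ meets the same two faces.
\end{proof}

\subsection{Convex Cells}

For convex cells, a standard nerve argument replaces (T1) and requires no uniform bound on the diameters.

\begin{lemma}\label{lm:common}
Let $M\le d$. For any $M$ convex partitions, every $M$-dimensional affine subspace contains a point lying on all $M$ tessellations.
\end{lemma}

\begin{proof}
Suppose a subspace contains no such point, and identify it with $\R^M$. Its nonempty intersections with the cell interiors form a locally finite cover by bounded open convex sets $U$. No point lies in more than $M$ of them.

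For each nonempty family $\mathcal S$ of these sets with a common point, choose a common point $p_{\mathcal S}$. Put $\phi_U(x)=\dist(x,\R^M\setminus U)$ and $\phi(x)=\max_U\phi_U(x)>0$. Define
\[
g(x)=\frac1{\phi(x)}\int_0^{\phi(x)}p_{\{U:\,\phi_U(x)>t\}}\,dt.
\]
This map is continuous, since locally only finitely many of the continuous functions $\phi_U$ are nonzero. The integrand takes at most $M$ values. So the image of $g$ lies in a countable union of simplices of dimension at most $M-1$, and it misses some point $a$.

If $U$ attains the maximum in $\phi(x)$, then every value of the integrand lies in $U$. By convexity, $U$ contains the segment from $x$ to $g(x)$. Take a ball whose interior contains all members of the cover that contain $a$. For $x$ on its boundary, the corresponding $U$ does not contain $a$. By (T2), $a$ is in the image of $g$, a contradiction.
\end{proof}

Near such a point, many pairs are unlinked.

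\begin{lemma}\label{lm:crossing}
Let $w$ lie on the tessellations of $M$ convex partitions. Let $s>0$ and $\|z-w\|\le s/(2dM)$. For at least half of the vectors $v\in B(0,1)$, by volume, the point $z+sv$ lies outside the closures of all $M$ cells containing $z-sv$.
\end{lemma}

\begin{proof}
Fix one partition, and let $C$ be the cell containing $z$. The point $w$ is not interior to the convex set $\cl C$. Hence there is a vector $u$ with $\sum_j|u_j|=1$ such that
\[
\langle u,p-z\rangle\le\langle u,w-z\rangle\le\frac s{2dM}\qquad\text{for all }p\in\cl C.
\]
For almost every $v$, the point $z-sv$ is interior to its cell. Suppose that $z+sv$ lies in the closure of that cell. Then the midpoint $z$ is interior to it, so the cell is $C$. The displayed bound, applied to $p=z\pm sv$, gives $|\langle u,v\rangle|\le1/(2dM)$. Some $|u_j|$ is at least $1/d$, so this holds for at most a fraction $1/(2M)$ of $B(0,1)$. Sum over the $M$ partitions.
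\end{proof}

\subsection{Trees}

Nesting forces $d+1$ partitions even when the cells have arbitrary shapes.

\begin{lemma}\label{lm:nested}
For any $M\le d$ trees there is a level $\ell$, and there are pairs $x,y\in Q$ with $\|x-y\|$ arbitrarily small, such that $x$ and $y$ lie in different level-$\ell$ nodes of every tree.
\end{lemma}

\begin{proof}
We construct decreasing sequences of sets $E_m$ and $F_m$, starting from $E_0=F_0=Q$. They will satisfy $\dim(\cl E_m\cap\cl F_m)\ge d-m$. For $m\ge1$, the sets $E_m$ and $F_m$ will lie in different nodes at one level of tree $m$.

Let $E=E_{m-1}$, $F=F_{m-1}$ and $S=\cl E\cap\cl F$. For distinct nodes $C,C'$ at the same level of tree $m$, put
\[
S_{C,C'}=\cl(E\cap C)\cap\cl(F\cap C').
\]
Let $S'$ be what remains of $S$ after removing these countably many closed sets.

Fix a level and a point $z\in S'$. The level has finitely many nodes, so $z\in\cl(E\cap C)$ for some $C$ and $z\in\cl(F\cap C')$ for some $C'$. Every such $C$ equals every such $C'$, so $C$ is unique. Thus the sets $S'\cap\cl(E\cap C)$ partition $S'$ into finitely many relatively closed sets, which are therefore clopen. Their diameters tend to zero as the level grows, so $\dim S'\le0$.

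By (T3), the union of the sets $S_{C,C'}$ has dimension at least $d-m$, and hence so does one of them. For that pair, put $E_m=E\cap C$ and $F_m=F\cap C'$.

Since $M\le d$, the closures of $E_M$ and $F_M$ intersect. Take $x\in E_M$ and $y\in F_M$ near a common point, and let $\ell$ be the deepest level used.
\end{proof}

\section{Conclusion}

The severity of a covariate shift does not by itself force a large ensemble. Linear growth in $\gamma$ is the cost of drawing independent copies of one partition. Coupling caps the required size at $d+1$ for convex cells, at order $\sqrt d$ for uniformly bounded cells, and at four in general. Among our constructions, the simplest to use is the forest of $d+1$ shifted axis-aligned trees, which needs no knowledge of the severity.

Our lower bounds are worst-case statements. Their hard instances have a point mass as the target, which amounts to asking for an accurate prediction at a given point. They do not cover partitions whose cuts are chosen from the data. We have also not determined the leading constant in the square-root law, or whether four partitions can always be reduced to two or three. A single partition fails for $\gamma>1$, by Theorem~\ref{tm:main}(d).

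\section{Proof of Theorem~\ref{tm:main}}

We use the following choice of parameters several times. Given a real number $k\ge1$, let $K=\lfloor k\rfloor+1$, let $H$ be the least power of two with $H\ge\sqrt{2k}$, and let $L=2H^2$. The integer $H(H+1)/2$ exceeds $k$, and $H<2\sqrt{2k}$. Therefore
\begin{equation}\label{ln:parameters}
K\le H(H+1)/2\le L<16k,\qquad 4H<8\sqrt{2k}.
\end{equation}

We also need nested random grids. Let $u_0$ be uniform on $[0,1)^d$, and put $u_{t+1}=u_t+2^te_t$, where the $e_t$ are independent and uniform on $\{0,1\}^d$. Then $u_t$ is uniform on $[0,2^t)^d$. The grid of side $2^t$ and shift $u_t$ refines the next one, so the margin of each point is nondecreasing in $t$. Call this sequence of grids a \emph{random hierarchy}.

\begin{proof}[Proof of part (a)]
Take three independent random hierarchies, indexed by the residues modulo $3$. Let $\mathbf B_t$ consist of the single grid of side $2^t$ in hierarchy $t\bmod3$. Let $\rho_t$ be the largest margin among the three grids of side $2^t$.

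If $\|x-y\|<\rho_t(x)$, then in one hierarchy $x$ and $y$ share a cell at side $2^t$ and at all larger sides. That hierarchy supplies one of $\mathbf B_t,\mathbf B_{t+1},\mathbf B_{t+2}$. Together with Lemma~\ref{lm:grids}(i), this verifies the hypotheses of Lemma~\ref{lm:scales} with $M_0=1$ and $W=K=3$. The resulting four partitions have $\sup_x\E[\Delta_x^2]<\infty$ and satisfy \eqref{ln:covering} for every $\kappa$. Apply Proposition~\ref{pr:sufficient}.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $k=\min(\gamma,q,d)$, and choose $K,H,L$ as in \eqref{ln:parameters}. For the upper bound there are three cases.

If $k=d$, apply Lemma~\ref{lm:sqrt} to $L$ diagonal grids. By Lemma~\ref{lm:grids}(ii), all points closer than $1/(8L)$ are linked. So \eqref{ln:covering} holds for every $\kappa$, and $\Delta_x\le1$.

If $k=\gamma$, apply Lemma~\ref{lm:sqrt} to $L$ independent uniformly shifted unit grids. Again $\Delta_x\le1$. By Lemma~\ref{lm:grids}(i),
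\[
\Prob[B(x,s)\not\subseteq Z_x]\le\Prob[\rho(x)\le4s]\lesssim s^K,
\]
and $K>\gamma$.

If $k=q$, take $L$ independent random hierarchies. Let $\mathbf B_t$ be the result of applying Lemma~\ref{lm:sqrt} to their grids of side $2^t$. Let $\rho_t$ be a quarter of the $K$th margin of those grids. Lemma~\ref{lm:scales} applies with $M_0=4H$ and $W=1$. Since $K>q$, it gives $8H$ partitions with $\sup_x\E[\Delta_x^q]<\infty$ that satisfy \eqref{ln:covering} for every $\kappa$.

In each case Proposition~\ref{pr:sufficient} applies, because $q\ge2\beta$. The size is at most $8H<23\sqrt k$.

For the lower bound, let $\bP$ be $\gamma$-optimal of size $M$, and suppose it meets the moment condition. If $M^2>d$, there is nothing to prove. Otherwise put $D=M^2$, and for an integer $T\ge1$ consider the lattice
\[
T^{-1}\{0,\dots,T^2\}^D\times\{0\}^{d-D}.
\]
By Lemma~\ref{lm:lattice}, in every realization either two lattice points at distance $1/T$ are unlinked, or some lattice point has $\Delta_x\ge T$. The numbers of lattice points and of such pairs are $\lesssim T^{2D}$. By \eqref{ln:pairs}, Markov's inequality and a union bound,
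\[
1\lesssim T^{2D-\gamma}+T^{2D-q}.
\]
When $q=\infty$, the second term is absent for large $T$. Letting $T\to\infty$ gives $2M^2\ge\min(\gamma,q)$.
\end{proof}

\begin{proof}[Proof of part (c)]
By Lemma~\ref{lm:grids} with $L=K$ and Proposition~\ref{pr:sufficient}, an ensemble of $\lfloor\gamma\rfloor+1$ independent uniformly shifted unit grids is $\gamma$-optimal. So is the ensemble of $d+1$ diagonal grids. Both are convex.

Conversely, suppose a convex ensemble of size $M\le\min(\gamma,d)$ is $\gamma$-optimal. For $x\in\R^d$ and nonzero $v\in B(0,1)$, let $\nu_{x,v}$ be the law of $x+U^{1/\gamma}v$, where $U$ is uniform on $[0,1]$. Then $(x,x+v,\nu_{x,v})$ is a test triple. By \eqref{ln:necessary}, the function
\[
\Phi(x,v)=\frac{\mathbf 1_{x\not\sim x+v}}{\nu_{x,v}(Z_x)}
\]
has uniformly bounded expectation. By Tonelli's theorem, almost surely $\Phi$ is integrable over $B(0,T)\times B(0,1)$ for every integer $T$. Fix a realization with this property.

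Let $S$ be the closed set of points lying on all $M$ tessellations. By Lemma~\ref{lm:common}, $S$ meets $\R^M\times\{a\}$ for every $a\in\R^{d-M}$. So for some integer $T$, the projection of $S\cap B(0,T)$ to $\R^{d-M}$ has positive measure. (When $M=d$, we only need $S\cap B(0,T)\ne\varnothing$.) By Fubini's theorem, the points $z$ within $s/(2dM)$ of $S\cap B(0,T)$ have volume at least $cs^M$. Here $c>0$ depends on the realization but not on $s$.

Let $0<s\le1/2$. Apply Lemma~\ref{lm:crossing} to each such $z$, and make the measure-preserving substitution $(x,v)=(z-sv,v)$. We obtain a set of pairs $(x,v)\in B(0,T+1)\times B(0,1)$, of volume at least $cs^M$, for which $x+2sv$ is outside the closure of every cell containing $x$. By convexity, the same is true of $x+tv$ for all $t\ge2s$. Hence $x\not\sim x+v$ and $\nu_{x,v}(Z_x)\le(2s)^\gamma$.

It follows that, for every $y\ge1$, the set where $\Phi\ge y$ has volume at least $c2^{-M}y^{-M/\gamma}$ within $B(0,T+1)\times B(0,1)$. Since $M\le\gamma$, the integral of this bound over $y\geq1$ diverges. This contradicts the integrability of $\Phi$.
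\end{proof}

\begin{proof}[Proof of part (d)]
The independent grids from part (c) give the upper bound. For the lower bound, let $p(x,y)$ be the probability that $\mathcal P^{(1)}$ separates $x$ from $y$. Then $\Prob[x\not\sim y]=p(x,y)^M$, so \eqref{ln:pairs} gives $p(x,y)\lesssim\|x-y\|^{\gamma/M}$ for $\|x-y\|\le1$. The function $p$ satisfies the triangle inequality. Cutting a segment into $j\ge\|y\|$ equal pieces gives
\[
p(0,y)\lesssim j\,(\|y\|/j)^{\gamma/M}.
\]
If $M<\gamma$, the right side tends to zero as $j\to\infty$. Then almost surely the cell of the origin contains $\Z^d$, although cells are bounded.
\end{proof}

\section{Proof of Theorem~\ref{tm:fixed}}

\begin{proof}[Proof of part (a)]
If two points of $Q$ at distance at least $1$ are linked, Lemma~\ref{lm:lower}(i) gives the claim. Assume there are no such points. We show that $Q$ then contains unlinked pairs at arbitrarily small distances.

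If $M^2\le d$, apply Lemma~\ref{lm:lattice} to $T^{-1}\{0,\dots,T\}^{M^2}\times\{0\}^{d-M^2}$. No cell meets two opposite faces, so some pair at distance $1/T$ is unlinked.

If $\bP$ is convex and $M\le d$, then by (T1) the cell interiors do not cover $[-1/2,1/2]^d$. So this cube contains a point $w$ lying on every tessellation. For each $s\le1/2$, Lemma~\ref{lm:crossing} with $z=w$ gives an unlinked pair $w\pm sv$ in $Q$.

For an unlinked pair with $\|x-y\|\le1$, Lemma~\ref{lm:lower}(ii) gives $\Risk_n(\bP)\ge1/(1+n\|x-y\|^\gamma)$. Letting the distance tend to zero shows that $\Risk_n(\bP)\ge1$.
\end{proof}

\begin{proof}[Proof of part (b)]
Use \eqref{ln:parameters} with $k=d$, and apply Lemma~\ref{lm:sqrt} to $L$ diagonal grids. The resulting ensemble has size $4H<12\sqrt d$. It links all points closer than $1/(8L)$, and $1/(8L)>1/(128d)$. The $d+1$ diagonal grids link all points closer than $1/(2d+2)$. In both ensembles the cells have diameter at most $1$. This proves \eqref{ln:sandwich}, and Proposition~\ref{pr:sufficient} gives optimality.
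\end{proof}

\section{Proof of Theorem~\ref{tm:trees}}

\begin{proof}[Proof of part (a)]
Take $\ell$ from Lemma~\ref{lm:nested}. Let $\mathcal C$ consist of $Q$ and all nodes of positive diameter at levels up to $\ell$. Let $J=|\mathcal C|$, and let $3\eta$ be the least diameter of a member of $\mathcal C$.

Given $n$ and $\gamma$, choose a pair $x,y$ from Lemma~\ref{lm:nested} with $\epsilon:=\|x-y\|^\gamma\le1/(4n)$. Each $C\in\mathcal C$ contains a point $w_C$ with $\|w_C-x\|\ge\eta$. Take noiseless labels and
\[
\mu=\delta_x,\qquad
\nu=\epsilon\,\delta_x+\left(\tfrac12-\epsilon\right)\delta_y+\frac1{2J}\sum_{C\in\mathcal C}\delta_{w_C},\qquad
f^*(z)=\frac{\|z-x\|^\beta-1}2.
\]
Hypothesis~\ref{as:shift} holds, because $\nu(B(x,r))$ is at least $r^\gamma$ for $r<\|x-y\|$ and at least $1/2$ otherwise.

When $n$ is large in terms of $J$, the following event has probability at least $1/2$: no training point equals $x$, and each $w_C$ occurs at least $n/(4J)$ times. On this event, consider a node containing $x$ and a training point. It contains $y$ or some $w_C$. If it contains $y$, it belongs to $\mathcal C$, so it contains some $w_C$ in either case.

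Since $f^*$ is smallest at $x$, the label mean of the node exceeds $f^*(x)$ by at least $\eta^\beta/(8J)$. The value $0$ exceeds $f^*(x)$ by $1/2$, which is larger. Every forest estimator therefore has risk at least $\eta^{2\beta}/(128J^2)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\bP$ consist of the $M=d+1$ diagonal grids, and put $b=d+2$. For every integer $l$,
\[
b\left(\frac l{d+1}+\Z\right)\subseteq\frac l{d+1}+\Z.
\]
Hence each grid in $\bP_{b^{t+1}}$ refines the corresponding grid in $\bP_{b^t}$. Restricted to $Q$, these grids form $d+1$ axis-aligned trees.

Call an integer $t\ge0$ admissible if $b^{2\beta t}\le n$. Let $N_t(x)$ count the training points linked to $x$ in $\bP_{b^t}$. Define $\hat f(x)=\hat f_{\bP_{b^t}}(x)$, where $t$ is the least admissible minimizer of
\[
b^{-2\beta t}+\frac{2M}{N_t(x)+1}.
\]
This is a forest estimator. Its level depends only on the features, so Lemma~\ref{lm:upper} bounds its conditional risk by the minimum value. Put $r_0=1/(128d)$. Taking expectations and using \eqref{ln:sandwich}, we get, for every admissible $t$,
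\[
\E[(\hat f(x)-f^*(x))^2]\le b^{-2\beta t}+2M\min\left\{1,\frac1{n\,\nu(B(x,r_0b^{-t}))}\right\}.
\]

Fix $r>0$. If $r>r_0$, the right side is at most $1+2M\le(1+2M)r_0^{-2}r^{2\beta}$. Otherwise take the largest admissible $t$ with $r_0b^{-t}\ge r$. The second term is then at most $2M/(n\nu(B(x,r)))$. If $t+1$ is not admissible, the first term is at most $b^2/n$. If $t+1$ is admissible, then $r_0b^{-t-1}<r$, so the first term is at most $(b/r_0)^2r^{2\beta}$. This proves the pointwise bound. For the last claim, take $r=n^{-1/(2\beta+\gamma)}$ and integrate against $\mu$.
\end{proof}

\end{document}
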